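# Communication versus Accuracy for Convolutional Neural Networks: Tight Bounds Beyond Direct Convolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layer of a convolutional neural network (CNN) can be computed directly, by FFT, or by Winograd- and Strassen-type methods. We prove communication lower bounds that cover all of these at once. We allow any division-free straight-line algorithm with unlimited global workspace, and let every transferred word suffer an independent relative error. Let $\kappa$ be the first-order mean-square error on Gaussian inputs, normalized to 1 for direct convolution. Consider a unit-stride layer with $F$ filter taps, $VF$ direct multiplications and $\Theta(D)$ array entries, whose filter is no larger than its output image. Among algorithms built from tiles of at most $M$ transfers, the minimum of $\kappa$ times the number of transfers is

$$\Theta\big(V/\sqrt M+D(1+\log_M F)^2\big).$$

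For $P$ processors that share a global memory and have exact local memories, some processor transfers at least $3(V/\kappa P)^{2/3}$ words. We also determine the best constant in this bound for large filters.

## CCS CONCEPTS

• **Theory of computation** → **Parallel algorithms**; **Algebraic complexity theory**.

## KEYWORDS

communication lower bounds; neural networks; numerical stability

## 1 INTRODUCTION

Much more is known about the data movement of a given loop nest than about that of the function it computes. Li et al. [14] derived CNN analogues of the 2D, 2.5D and 3D matrix-multiplication algorithms, and lower bounds for reorderings of the same loops appear in [6, 8]. Other analyses treat Winograd convolution [20], nested Toom–Cook algorithms [12], the FFT graph [10] and Strassen's graph [4]. Each bound leaves open whether a different formula would communicate less. Some restriction is unavoidable: Strassen's algorithm beats the classical bounds even for a $1\times1$ filter, and a recent preprint reports an exact Fourier transform in $o(n\log n)$ operations [17]. We restrict the numerical error and leave the formula free.

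The computation studied here is

$$Out[b,k,w,h]=\sum_{c,r,s} In[b,c,w+r,h+s]\cdot Ker[k,c,r,s],$$

where each index $i$ takes $N_i$ values, $N_r\le N_w$ and $N_s\le N_h$. With $N_{bhw}=N_bN_hN_w$, we write

$$F=N_rN_s,\qquad V=N_{bhw}N_cN_k,\qquad D=N_{bhw}N_c+FN_cN_k+N_{bhw}N_k.$$

In the error model of Sec. 2, we determine up to a constant the communication needed by tiled algorithms that are as accurate as direct convolution. The term $\sqrt F\,V/\sqrt M$ of the direct algorithms [14] can be lowered to $V/\sqrt M$ and no further. The price is a term $D(1+\log_MF)^2$, which is also necessary. The matching algorithm is standard blocked FFT convolution [15, 19], with some tiles repeated. The lower bounds are the main contribution.

Our starting observation is that the first-order errors of the transferred words obey a conservation law. It assigns to each processor a tensor that replaces the "set of iterations executed" in classical arguments (Sec. 2.1). The proof then has four steps: (1) a basis-free form of the Loomis–Whitney argument of [11] (Sec. 2.2), (2) an entropy bound on the cost of changing basis (Sec. 2.3), (3) an extension to exact local memories (Sec. 2.4), and (4) matching schedules (Sec. 2.5).

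Accuracy has been related to *arithmetic* cost before. Miller [16] showed that a strong componentwise form of stability forces $n^3$ multiplications in a matrix product. Dai and Lim [7] relate the error of bilinear algorithms to the tensor nuclear norm. The preprint [18] trades the number of noisy multiplications against their precision by pairing the target tensor with the terms of a decomposition. We use the same pairing, with whole processors as the terms.

For the Fourier transform, Ailon [1, 2] obtained tradeoffs between time and conditioning from an entropy potential, an idea we borrow. In [2] he asked for versions that allow extra memory and that apply to polynomial multiplication. Theorem 1 gives a tradeoff of this kind, in a different error model. An $\Omega(n\log n)$ bound for convolution was known for circuits with bounded coefficients [5].

## 2 BACKGROUND AND ANALYSIS

**Machine Model:** As in the virtual global-memory model of [14], there are $P$ processors, each with $M$ words of local memory, and an unbounded global memory of cells. An *algorithm* is a straight-line program that computes $Out$ exactly over the reals. It has three kinds of steps:

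- *Read:* copy a cell into a local word.
- *Write:* add a local word to a cell.
- *Compute:* replace the contents of a local memory by any polynomial function of them, at no cost.

Input cells are never written, and output cells are never read. The other cells are *work cells*, and each receives all its writes before its first read. All memory other than the input starts at zero.

Reads and writes are *transfers*. We let $Q$ be their total number, and $q$ the largest number made by one processor. An algorithm is *$M$-tiled* if it consists of any number of tiles, each starting from empty local memory and making at most $M$ transfers. We treat each tile as a separate processor.

**Error Model:** Each transfer $t$ multiplies its word by $1+\delta_t$, where the $\delta_t$ are independent with mean zero and equal variance (compare [9]). Everything else is exact.

Write $x=In$ and $y=Ker$. Let $v_t(x,y)$ be the unperturbed word, and let $g_t(x,y)$ be the derivative of the output array with respect to an additive change in that word. The first-order output error is $\sum_t\delta_te_t$, where $e_t=v_tg_t$. Define

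$$\kappa=\sup_{\alpha,\beta>0}\frac{\sum_t\mathbb E\|e_t(x,y)\|^2}{3\,\mathbb E\|Out(x,y)\|^2},\tag{1}$$

where $x\sim\mathcal N(0,\alpha^2I)$ and $y\sim\mathcal N(0,\beta^2I)$ are independent. Unmarked norms are Euclidean (Frobenius). In the direct global-memory schedules of [14], each product passes through two reads and one write, so $\kappa=1$.

The model perturbs a word even when it is only copied, as an analog link would. This assumption matters. With exact copies, an algorithm could read back a rounded word, send the residual too, and so emulate double precision. Our bounds do not cover such emulation, and they count words rather than bits.

**Results:** We assume $\kappa<\infty$ throughout. Implied constants are absolute unless stated otherwise.

**Theorem 1 (tiled algorithms).** *Let $M\ge8$ and $\lambda=1+\log_MF$. Every $M$-tiled algorithm satisfies*

$$\kappa Q\ge\max\left\{\frac{3\sqrt3\,V}{\sqrt M},\ \frac{\lambda^2D}{324}\right\}.$$

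*Conversely, for every $0<\kappa_0\le1$, some $M$-tiled algorithm has $\kappa\le\kappa_0$ and $\kappa_0Q=O(V/\sqrt M+\lambda^2D)$.*

**Theorem 2 (parallel algorithms).** *There are numbers $\eta_F\in[1,\sqrt2]$, tending to $\sqrt2$ as $F\to\infty$, for which the following hold on $P$ processors with local memory $M$.*

*(i) Every algorithm has $q\ge3\big(\eta_FV/(\kappa P)\big)^{2/3}$ and $q\ge D/(9\kappa P)$.*

*(ii) Every algorithm has $\kappa q\log^2(2+q/M)=\Omega\big(V/(P\sqrt M)\big)$.*

*(iii) Suppose $M_0=\min(M,\lfloor D/P\rfloor)\ge8$ and $F\le M_0^a$. Then some algorithm has $\kappa\le1$ and*

$$q=O\left(\frac V{P\sqrt M}+\Big(\frac VP\Big)^{2/3}+\frac DP\right),$$

*with a constant depending only on $a$.*

*(iv) Fix the filter size and $\zeta>0$. Let $N_{bhw}=N_c=N_k$, and let $M$ be unrestricted. If $P$, and then $N_w$ and $N_h$, are large enough, some algorithm has $\kappa\le1+\zeta$ and $q\le(1+\zeta)\,3(\sqrt2\,V/P)^{2/3}$.*

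| Term in $q$ | Direct [14] | Achievable, as in (iii) and (iv) | Necessary for $\kappa\le1$ |
|---|---|---|---|
| 2D/2.5D | $2\sqrt F\,\frac{V}{P\sqrt M}$ | $O\big(\frac V{P\sqrt M}\big)$ | $\Omega\big(\frac{V}{P\sqrt M\log^2(2+q/M)}\big)$ |
| 3D | $3F^{1/3}(V/P)^{2/3}$ | $(3\cdot2^{1/3}+o(1))(V/P)^{2/3}$ | $3\eta_F^{2/3}(V/P)^{2/3}$ |

Table 1: Leading terms of the per-processor cost.

Two special cases of Theorem 1 are worth recording.

- For $n\times n$ matrix multiplication, $\kappa Q\ge3\sqrt3\,n^3/\sqrt M$. A tiled algorithm that beats the classical communication cost by some factor increases the mean-square error by at least that factor.
- For a single convolution with $N_w=N_r=n$, the minimum of $\kappa Q$ is $\Theta(n(1+\log_Mn)^2)$. Taking gates as tiles, any division-free circuit of fan-in two with the FFT's error $\kappa=O(\log n)$ has $\Omega(n\log n)$ gates, whatever its coefficients.

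Strides $\sigma_w,\sigma_h$ that divide $N_r,N_s$ are covered too. Writing $r=\sigma_wr'+r''$ and treating $r''$ as part of the channel index, and likewise for $s$, turns the layer into one of unit stride.

### 2.1 Arbitrary Algorithms: A Conservation Law

Let $T$ be the 0/1 tensor of the layer, with modes 1, 2, 3 indexed by $In$, $Ker$, $Out$. It has $G=VF$ nonzero entries, and *any two indices of a nonzero entry determine the third*. An index in mode $i$ occurs in at most $\Delta_i$ nonzero entries, where

$$\Delta_1=FN_k,\qquad\Delta_2=N_{bhw},\qquad\Delta_3=FN_c.$$

Note that $\Delta_i\ge F$ and $\sum_iG/\Delta_i=D$.

The *mode-$i$ flattening* of a tensor is the matrix whose rows are indexed by mode $i$. Rank and nuclear norm (the sum of the singular values) in mode $i$ refer to this matrix. We write $u\otimes_iS$ for the product of a vector $u$ in mode $i$ and a matrix $S$ in the other two modes. The rows of each flattening of $T$ have disjoint supports, so

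$$|\langle T,u\otimes_iS\rangle|\le\sqrt{\Delta_i}\,\|u\|\|S\|.\tag{2}$$

**Types of Transfers:** On polynomials of bounded degree, the Gaussian $L^2$ norm is equivalent to the coefficient norm. So if $e_t$ contains a monomial of degree $i$ in $x$ and $j$ in $y$, Eq. 1 gives $\alpha^i\beta^j=O(\alpha\beta)$ for all $\alpha,\beta>0$. This forces $i=j=1$. Hence $e_t$ is bilinear, and we identify it with its coefficient tensor. Eq. 1 and Cauchy–Schwarz give

$$\sum_t\|e_t\|^2=3\kappa G,\qquad \nu:=\sum_t\|e_t\|\le\sqrt{3\kappa GQ}.\tag{3}$$

We write $\nu_p$ for the part of $\nu$ due to processor $p$.

Factors of a nonzero bihomogeneous polynomial are bihomogeneous. Thus, if $e_t\ne0$ and $v_t$ is not constant, $t$ has one of three types:

- Type 1: $v_t=\langle u_t,x\rangle$, and $g_t$ is linear in $y$.
- Type 2: $v_t=\langle u_t,y\rangle$, and $g_t$ is linear in $x$.
- Type 3: $v_t$ is bilinear, and $g_t=u_t$ is constant.

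A transfer of type $i$ has $e_t=u_t\otimes_iS_t$ for some matrix $S_t$. Let $\epsilon_t=+1$ for reads of types 1 and 2 and for writes of type 3. Let $\epsilon_t=-1$ for the other typed transfers.

**Lemma 1.** *(a) For each processor $p$, the tensor*

$$T_p=\sum_{t\in p\text{ of type }i}\epsilon_te_t$$

*is the same for $i=1,2,3$.*

*(b) At each work cell, $\sum\epsilon_te_t=0$ over the transfers of each type. Among them, those with $\epsilon_t=+1$ share $u_t$, and those with $\epsilon_t=-1$ share $S_t$.*

*(c) $\sum_pT_p=T$.*

*Proof.* (a) Each word written by $p$ is a polynomial $f_{t'}$ in the words that $p$ read earlier. The chain rule gives $dv_{t'}=\sum_t(\partial_tf_{t'})\,dv_t$ for a write $t'$, and $g_t=\sum_{t'}(\partial_tf_{t'})\,g_{t'}$ for a read $t$. Therefore

$$\sum_{\text{reads of }p}g_t\,dv_t=\sum_{\text{writes of }p}g_t\,dv_t.\tag{4}$$

Take for $d$ the Euler operator $x\cdot\nabla_x$. Then $g_t\,dv_t$ equals $e_t$ for types 1 and 3, and is zero for all other transfers. So the sums for types 1 and 3 agree. The operator $y\cdot\nabla_y$ does the same for types 2 and 3.

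(b) All reads of a work cell have the same value $v=\sum_{\text{writes}}v_t$. All writes to it have the same derivative $g=\sum_{\text{reads}}g_t$. This gives the shared factors, and also

$$\sum_{\text{reads}}e_t=vg=\sum_{\text{writes}}e_t.$$

It remains to see that the words $v_t$ with $e_t\neq0$ at the cell have one common bidegree. The reads do because they share $v$, and the writes do because they share $g$. If both occur, then $g\ne0$, and $v\ne0$ is the sum of the words of exactly those writes.

(c) Only types 1 and 2 occur at input cells, and only type 3 at output cells. By (b), the signed sum over all transfers of type 3 is the sum of $e_t$ over the writes to output cells. That sum is $T$. ∎

### 2.2 Matrix Term: A Basis-Free Loomis–Whitney Inequality

Call a real tensor $T'$ a *$K$-test* if

$$\langle T',(X_1\otimes X_2\otimes X_3)T'\rangle\le K\|X_1\|\|X_2\|\|X_3\|$$

for all real positive semidefinite matrices $X_i$ acting on the three modes. For the matrix-multiplication tensor, $K=1$ and coordinate projections $X_i$, this is the Loomis–Whitney inequality.

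**Lemma 2.** *$T$ is an $F$-test. Moreover, for each $0<\gamma<1$ there is an $F\sqrt{(1+\gamma)/2}$-test $T'$ with $\langle T',T\rangle\ge(1-4/(\gamma F))\,G$.*

*Proof.* Identify the input pixels with the group $A=\mathbb Z_{N_w+N_r-1}\times\mathbb Z_{N_h+N_s-1}$. For a character $\xi$ of $A$, let $\chi_\xi=\xi/\sqrt{|A|}$, and let $\psi_\xi\in\mathbb C^F$ be the restriction of $\xi$ to the taps $f=(r,s)$. For $0<\gamma\le1$, put

$$d_\xi=\frac1F\Big|\sum_f\xi(f)^2\Big|,\qquad\Gamma=\{\xi:d_\xi^2\le\gamma\},$$

$$T^\circ=\sum_{\xi\in\Gamma}\sum_{b,c,k}(\mathbf 1_{bc}\otimes\bar\chi_\xi)\otimes(\mathbf 1_{kc}\otimes\psi_\xi)\otimes(\mathbf 1_{bk}\otimes\chi_\xi),$$

where $\mathbf 1$ denotes a coordinate vector. The set $\Gamma$ is closed under conjugation, so $T^\circ$ is real. Let $T'$ be its restriction to the actual output pixels.

At each nonzero position of $T$, the entry of $T'$ is $|\Gamma|/|A|$. The mean of $d_\xi^2$ over all characters is $\#\{(f,f'):2f=2f'\}/F^2\le4/F$. Markov's inequality now gives the bound on $\langle T',T\rangle$. When $\gamma=1$, every character is in $\Gamma$ and $T'=T$.

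By padding $X_3$ with zeros, it suffices to prove the test inequality for $T^\circ$. Let $X_i^{\xi\xi'}$ be the matrix of $X_i$ between the displayed mode-$i$ vectors for $\xi$ and those for $\xi'$. The quantity to bound is

$$\sum_{\xi,\xi'\in\Gamma}\ \sum_{b,b',c,c',k,k'}X_1^{\xi\xi'}[bc,b'c']\,X_2^{\xi\xi'}[kc,k'c']\,X_3^{\xi\xi'}[bk,b'k'].$$

The inner sum is the trace of a product of three matrices indexed by the pairs $(b,b')$, $(c,c')$ and $(k,k')$. Its modulus is therefore at most $\prod_i\|X_i^{\xi\xi'}\|$. For $i=1,3$, orthonormality gives $\sum_{\xi,\xi'}\|X_i^{\xi\xi'}\|^2\le\|X_i\|^2$.

Each entry of $X_2^{\xi\xi'}$ has the form $\sum Y_{ff'}H_{ff'}$, where $Y$ is a real $F\times F$ block of $X_2$ and $H_{ff'}=\overline{\xi(f)}\xi'(f')$. Its modulus equals $\langle Y,\mathrm{Re}(\omega H)\rangle$ for some $\omega$ with $|\omega|=1$. Also,

$$\|\mathrm{Re}(\omega H)\|^2\le\tfrac12\Big(\|H\|^2+\Big|\sum H_{ff'}^2\Big|\Big)=\tfrac12F^2(1+d_\xi d_{\xi'})\le\tfrac12F^2(1+\gamma).$$

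Hence $\|X_2^{\xi\xi'}\|\le F\sqrt{(1+\gamma)/2}\,\|X_2\|$. Cauchy–Schwarz over $(\xi,\xi')$ completes the proof. ∎

**Lemma 3.** *Let $T'$ be a $K$-test. Let $Z$ have rank at most $q_i$ and nuclear norm at most $m_i$ in mode $i$, for $i=1,2,3$. Then*

$$\text{(a)}\ \ \langle T',Z\rangle\le\sqrt K\,\|Z\|\prod_iq_i^{1/4},\qquad\text{(b)}\ \ \langle T',Z\rangle\le\sqrt K\prod_im_i^{1/3}q_i^{1/12}.$$

*Proof.* Let $Z_{(i)}$ be the mode-$i$ flattening of $Z$. For (a), apply the test inequality to the orthogonal projections onto the column spaces of the $Z_{(i)}$, and use Cauchy–Schwarz.

For (b), let $\rho_i=(Z_{(i)}Z_{(i)}^{\top})^{1/2}$ and $\rho=\rho_1\otimes\rho_2\otimes\rho_3$. Then $\mathrm{tr}\,\rho_i\le m_i$, and $Z$ lies in the range of $\rho$. Taking inverses on that range,

$$\langle T',Z\rangle^2\le\langle T',\rho^{1/3}T'\rangle\,\langle Z,\rho^{-1/3}Z\rangle.$$

The first factor is at most $K\prod_i(\mathrm{tr}\,\rho_i^{2/3})^{1/2}\le K\prod_im_i^{1/3}q_i^{1/6}$. For the second, work in the eigenbases of the $\rho_i$ and apply Hölder's inequality, with the squared entries of $Z$ as weights. With $\rho_i$ acting on mode $i$, this bounds it by

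$$\prod_i\langle Z,\rho_i^{-1}Z\rangle^{1/3}=\prod_i(\mathrm{tr}\,\rho_i)^{1/3}\le\prod_im_i^{1/3}.\qquad∎$$

**Cost Analysis:** Suppose processor $p$ makes $q_p$ transfers, with $\sum_{t\in p}\|e_t\|^2=n_p$. Let $q_{p,i}$ and $n_{p,i}$ be the parts due to type $i$. By Lemma 1(a), $T_p$ has rank at most $q_{p,i}$ and nuclear norm at most $\sqrt{q_{p,i}n_{p,i}}$ in mode $i$. Lemma 3(b) and the AM–GM inequality give

$$\langle T',T_p\rangle\le\sqrt K\prod_in_{p,i}^{1/6}q_{p,i}^{1/4}\le\sqrt K\,(n_p/3)^{1/2}(q_p/3)^{3/4}.$$

Summing over $p$, and using Lemma 1(c), Cauchy–Schwarz and Eq. 3,

$$\langle T',T\rangle\le\Big(K\kappa G\sum_p(q_p/3)^{3/2}\Big)^{1/2}.$$

Take the better of $T'=T$ and, when $F>16$, the test with $\gamma=F^{-1/2}$. This yields

$$\sum_p\Big(\frac{q_p}3\Big)^{3/2}\ge\frac{\eta_FV}\kappa,\qquad\eta_F=\max\left\{1,\ \frac{\sqrt2\,\max(0,1-4F^{-1/2})^2}{\sqrt{1+F^{-1/2}}}\right\}.\tag{5}$$

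With $q_p\le M$, Eq. 5 is the first bound of Theorem 1. With $P$ terms and $q_p\le q$, it is the first bound of Theorem 2(i). For $F=\kappa=1$, the constant 3 matches the sharp constant for classical matrix multiplication [3].

Finally, Lemma 1 and Eq. 2 give

$$G\le\sqrt{\Delta_i}\,\nu\qquad(i=1,2,3).\tag{6}$$

By Eq. 3, $\kappa Q\ge\max_iG/(3\Delta_i)\ge D/9$. This completes Theorem 2(i).

### 2.3 Stencil Term: The Cost of Changing Basis

Consider an $M$-tiled algorithm. Fix a mode $i$ with $\Delta=\Delta_i>M$, and let $\theta=\Delta/M$. Define

$$\mu(z)=\max(0,\ln\theta z),\qquad\Psi(u)_j=u_j\,\mu\big(u_j^2/\|u\|^2\big),$$

with $\mu(0)=0$ and $\Psi(0)=0$. Then $\Psi(au)=a\Psi(u)$ for real $a$, and $\Psi$ multiplies coordinate vectors by $\ln\theta$. This is a truncated Kalton–Peck map, and part (a) below adapts their duality estimate [13].

**Lemma 4.** *(a) If $\sum_tu_t=0$, then $\|\sum_t\Psi(u_t)\|\le2\sum_t\|u_t\|$.*

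*(b) For any set of at most $M$ nonzero vectors $u_t$, there is a diagonal matrix $\Lambda$ with $\|\Lambda\|^2\le\Delta$ and $\|\Psi(u_t)-\Lambda u_t\|\le(1+\ln M)\|u_t\|$ for all $t$.*

*Proof.* We use $|\mu(z)-\mu(z')|\le|\ln(z/z')|$ for $z,z'>0$.

(a) For $a,a'>0$ we have $aa'|\ln(a^2/a'^2)|\le a^2+a'^2$. Hence $|\langle\Psi(u),z\rangle-\langle u,\Psi(z)\rangle|\le2$ for unit vectors $u$ and $z$. By homogeneity, the bound is $2\|u\|$ for general $u$. Sum over $u=u_t$, with $z$ the unit vector along $\sum_t\Psi(u_t)$.

(b) Normalize each $u_t$ to unit length, and let $a_j=\max_tu_{t,j}^2$, so that $\sum_ja_j\le M$. Put $\Lambda_{jj}=\mu(a_j)$. Since $\mu(z)^2\le\theta z$, we have $\|\Lambda\|^2\le\theta M=\Delta$. The function $(1+\ln z)^2$ is increasing and concave for $z\ge1$. Jensen's inequality gives

$$\|\Psi(u_t)-\Lambda u_t\|^2\le\sum_{j:\,u_{t,j}\ne0}u_{t,j}^2\Big(1+\ln\frac{a_j}{u_{t,j}^2}\Big)^2\le(1+\ln M)^2.\qquad∎$$

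We now estimate the following sum in two ways:

$$\Phi=\sum_{t\text{ of type }i}\epsilon_t\,\langle T,\Psi(u_t)\otimes_iS_t\rangle.$$

By homogeneity, $\Psi(u)\otimes_iS$ depends only on the tensor $u\otimes_iS$.

**Grouping by Cells:** Outside the work cells, transfers of type $i$ occur only at the cells of the $i$-th array. There $\epsilon_t=+1$ and $u_t$ is a coordinate vector. By Lemma 1, these $e_t$ sum to $T$, so they contribute $G\ln\theta$.

At a work cell, let $\sum_-$ denote the sum over transfers of type $i$ with $\epsilon_t=-1$, and let $S$ be their common matrix. By Lemma 1(b), the cell contributes

$$\Big\langle T,\ \Big(\Psi\big({\textstyle\sum_-}u_t\big)-{\textstyle\sum_-}\Psi(u_t)\Big)\otimes_iS\Big\rangle,$$

which we read as zero if there is no such transfer. By Lemma 4(a) and Eq. 2, its modulus is at most $4\sqrt\Delta\sum_-\|e_t\|$. Therefore

$$\Phi\ge G\ln\theta-4\sqrt\Delta\,\nu.\tag{7}$$

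**Grouping by Tiles:** Apply Lemma 4(b) to the vectors $u_t$ of type $i$ in tile $p$, and let $\Lambda$ act on mode $i$. By Eq. 2, the tile contributes at most

$$\langle\Lambda T,T_p\rangle+(1+\ln M)\sqrt\Delta\,\nu_p.$$

Now expand $T_p$ by Lemma 1(a) in a *different* mode $i'$. The rows of the mode-$i'$ flattening of $\Lambda T$ have disjoint supports. Each row contains each $\Lambda_{jj}$ at most once, because two indices determine the third. So this flattening has operator norm at most $\|\Lambda\|\le\sqrt\Delta$, and $\langle\Lambda T,T_p\rangle\le\sqrt\Delta\,\nu_p$. Therefore

$$\Phi\le(2+\ln M)\sqrt\Delta\,\nu.\tag{8}$$

**Cost Analysis:** Eqs. 7 and 8 give $G\ln(\Delta/M)\le(6+\ln M)\sqrt\Delta\,\nu$. Add $2\ln M$ times Eq. 6 and use $\ln M\ge2$ to obtain

$$G\,(1+\log_M\Delta_i)\le6\sqrt{\Delta_i}\,\nu.$$

For a mode with $\Delta_i\le M$, this follows from Eq. 6 alone. Since $\Delta_i\ge F$, Eq. 3 gives $\kappa Q\ge\lambda^2G/(108\Delta_i)$ for every $i$. Some $G/\Delta_i$ is at least $D/3$, which proves the second bound of Theorem 1.

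### 2.4 Parallel CNN: Exact Local Memory

The classical argument [10, 11] cuts a run into segments and treats the resident words as extra transfers. Here those words are not perturbed, so Eq. 3 does not control their effect on the output. To prove Theorem 2(ii), we use only the fact that there are at most $M$ of them.

**Resident Words:** Fix a processor $p$ and a point $a$ in its run. Let $v_j$ and $g_j$ be the values and output derivatives of its local words at that point. With superscripts denoting bihomogeneous components, put

$$J_a^1=\sum_jv_j^{(1,0)}g_j^{(0,1)},\qquad J_a^2=\sum_jv_j^{(0,1)}g_j^{(1,0)},\qquad J_a^3=-\sum_jv_j^{(1,1)}g_j^{(0,0)}.$$

The tensor $J_a^i$ has rank at most $M$ in mode $i$. Let $E_a^i$ be the sum of $\epsilon_te_t$ over the transfers of type $i$ that $p$ makes before $a$.

Apply Eq. 4 to the run up to $a$, counting the resident words as writes. Use the two Euler operators, and keep the components of bidegree $(1,1)$. This shows that $Z_a=E_a^i-J_a^i$ does not depend on $i$. At the start of the run $Z_a=0$. At the end all $g_j$ vanish, so $Z_a=T_p$.

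**Low-Rank Approximation:** For an interval $I=[a,a']$ of the run, let $T_I=Z_{a'}-Z_a$, and let $\nu_I$ be the part of $\nu$ due to $I$. Let $\Pi_i$ project onto the span of the column space of $J_{a'}^i-J_a^i$ and the top $M$ left singular vectors of $E_{a'}^i-E_a^i$, both flattened in mode $i$. Its rank is at most $3M$. Put $\tilde T_I=(\Pi_1\otimes\Pi_2\otimes\Pi_3)T_I$.

Removing the top $M$ singular values from a matrix of nuclear norm $m$ leaves Frobenius norm at most $m/\sqrt M$. The three nuclear norms here sum to at most $\nu_I$. Hence

$$\|T_I-\tilde T_I\|\le\sum_i\|(1-\Pi_i)T_I\|\le\nu_I/\sqrt M.$$

If $I$ contains at most $M$ transfers, then $\tilde T_I=T_I$.

**Cost Analysis:** Cut the run into $\lceil q_p/M\rceil$ intervals of at most $M$ transfers, and make them the leaves of a balanced binary tree of intervals. Telescoping over the internal nodes $I$, with children $I'$ and $I''$, gives

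$$T_p=\tilde T_{\mathrm{root}}+\sum_I\big(\tilde T_{I'}+\tilde T_{I''}-\tilde T_I\big).$$

Each summand has rank at most $9M$ in every mode. Since $T_I=T_{I'}+T_{I''}$, its norm is at most $2\nu_I/\sqrt M$. By Lemma 3(a), its inner product with $T$ is at most $11\sqrt F\,M^{1/4}\nu_I$.

The root term is a projection of $T_p$, so its nuclear norm is at most $\nu_p$ in every mode. By Lemma 3(b), its inner product with $T$ is at most $\sqrt F\,(3M)^{1/4}\nu_p$.

The tree has $O(\log(2+q/M))$ levels, and on each level the $\nu_I$ sum to at most $\nu_p$. Summing over processors,

$$G=O\big(\sqrt F\,M^{1/4}\,\nu\,\log(2+q/M)\big).$$

Eq. 3 with $Q\le Pq$ now proves Theorem 2(ii).

### 2.5 Matching Algorithms: Tiling in the Frequency Domain

Let $L_w\ge2N_r$ and $L_h\ge2N_s$ be the smallest such powers of two, and let $L=L_wL_h\le16F$. Cover the output images with $N_j$ blocks in total, each of size $(L_w-N_r+1)\times(L_h-N_s+1)$. Since

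$$L_w\lceil N_w/(L_w-N_r+1)\rceil\le2N_w+L_w\le6N_w,$$

and likewise for $h$, we have $LN_j\le36N_{bhw}$.

Block $j$ depends on one $L_w\times L_h$ patch $x_{jc}$ of each input channel $c$. Patches at the border, and the filters $y_{kc}$, are padded with zeros to this size. Listing 1 shows the overlap-save method, where $U$ is the unitary two-dimensional Fourier transform. A complex number occupies two words.

```
for all j, c:  X[j,c] = U * x[j,c]
for all k, c:  Y[k,c] = sqrt(L) * conj(U) * y[k,c]
for each frequency f:        // one matrix product each
 for all j, k, c:  Z[j,k][f] += X[j,c][f] * Y[k,c][f]
for all j, k:  Out block (j,k) = valid part of Re(inv(U) * Z[j,k])
```
**Listing 1: CNN in the frequency domain**

**Tile Schedule:** Tile each matrix product by cubes of side $\lfloor\sqrt{M/6}\rfloor$. This takes $O(V/\sqrt M+D)$ transfers.

Let $m\ge2$ be the largest power of two with $4m\le M$. Grouping the stages of the radix-2 FFT factors $U$ into $\ell=\lceil\log_mL\rceil=O(\lambda)$ unitary passes. Each pass acts on disjoint groups of at most $m$ entries, and we use one tile per group.

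Run each transform tile $R$ times, each time adding $1/R$ of its result to the destination cells. This leaves the exact result unchanged and replaces each $e_t$ by $R$ copies of $e_t/R$. The transforms take $O(R\ell D)$ transfers.

**Error Analysis:** Take standard Gaussian inputs, and let $G'=LN_jFN_cN_k\le36G$. Each entry of $X$ has mean square at most 1, and each entry of $Y$ has mean square $F$. Taking real parts and discarding entries can only decrease the error. For $R=1$, unitarity gives the following bounds for the reads of one pass, and equally for its writes.

| Transform | $\sum\mathbb E\lvert v_t\rvert^2$ is at most | Each $\mathbb E\lVert g_t\rVert^2$ is at most |
|---|---|---|
| $In$ | $LN_jN_c$ | $FN_k$ |
| $Ker$ (scaled by $\sqrt L$) | $LFN_cN_k$ | $N_j$ |
| $Out$ | $LN_jN_k\cdot FN_c$ | $1$ |

Table 2: Error contributions of one transform pass.

In each row $v_t$ and $g_t$ are independent, and the product of the two bounds is $G'$. So the transforms contribute at most $6\ell G'/R$ to $\sum_t\|e_t\|^2$.

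In the matrix products, each of the $LN_jN_cN_k$ scalar products has mean square at most $F$, and passes through two reads and one write. Products that share a transfer either go to different entries of $Z$ or are uncorrelated. This phase therefore contributes at most $3G'$, and

$$\kappa\le(G'/G)(1+2\ell/R).\tag{9}$$

**Case 1: Tiled execution.** With $R=\ell$, we get $\kappa\le108$ and $Q=O(V/\sqrt M+\lambda^2D)$. Repeating every tile a further $\lceil108/\kappa_0\rceil$ times in the same way completes the proof of Theorem 1.

**Case 2: $P$ processors.** Use transform tiles of size $M_0$, so that $\ell=O(1+a)$. Use product tiles of size

$$M_1=\min\big(M,\lfloor(V/P)^{2/3}+D/P\rfloor\big).$$

A constant number of repetitions gives $\kappa\le1$. Within each phase, assign each tile to the least loaded processor. No load exceeds the average by more than one tile, so $q=O(V/(P\sqrt{M_1})+D/P+M_1)$. This proves Theorem 2(iii).

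**Case 3: The leading constant.** Let $N=N_{bhw}=N_c=N_k$, and let $\zeta'$ be small compared with $\zeta$. Choose larger powers of two $L_w,L_h$, depending only on the filter and $\zeta'$, so that $L'=L/2+2\le(1+\zeta')L/2$ and $LN_j\le(1+\zeta')N$ for all large images. Perform each transform in one pass.

The data are real, so it suffices to compute one matrix product for each conjugate pair of frequencies. This leaves $L'$ products. An error at a retained frequency now also appears at its conjugate. The bound $3G'$ for the products is therefore unchanged, and the bound for the transforms at most doubles. A large constant $R$ gives $\kappa\le1+\zeta$.

Tile the products by cubes of side

$$\tau=\big\lceil(1+\zeta')(L'N_jN^2/P)^{1/3}\big\rceil.$$

For large $P$ and then large images, $\tau/N_j$ and $\tau/N$ are arbitrarily small, so there are at most $P$ cubes. Give each processor at most one. A cube costs at most

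$$6\tau^2\le(1+O(\zeta'))\cdot3(\sqrt2\,V/P)^{2/3}$$

transfers. The transforms add $O(N^2/P)$ per processor, with a constant depending on $L$ and $R$. For large $P$ this is negligible compared with $(V/P)^{2/3}=N^2/P^{2/3}$, which proves Theorem 2(iv).

## 3 CONCLUSION

Under independent errors on transferred words, we have determined the least product of communication and mean-square error for a CNN layer, up to a constant, over all tiled division-free straight-line algorithms. The answer is the sum of a matrix-multiplication term that does not depend on the filter size and a transform term with a squared logarithm. On parallel machines with exact local memory, the 3D bound has a sharp leading constant for large filters.

Two questions remain open. One is whether the logarithmic factor in Theorem 2(ii) can be removed. The other is the exact tradeoff for large $\kappa$, where our lower bounds still hold but we do not claim that they are tight.
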